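# The Price of an Island: Worst-Case Limits on Learning Stable Matchings from Partial Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Etesami and Li group the refinements of a partially known preference profile into *islands* that share a stable matching. They ask whether the structure of these islands can give sharper learning guarantees. We determine how much the number of islands can give. In our setting, each agent's ranking is known up to ordered cells of unresolved partners. Feedback follows the Bradley–Terry model, and log-strengths within a cell differ by at least a known $\Delta\le1$. For every $m\ge2$ we construct a market with $m$ islands in which finding any stable matching with error probability $\eta$ takes at least
$$\frac{2(m-1)}{\Delta\tanh(\Delta/2)}\,\ln\frac1{2.4\,\eta}$$
expected comparisons in the worst case. Conversely, on every market with $m$ islands, a learner given the islands meets this bound up to an additive $O(m\log m/\Delta^2)$, whatever the number of agents. If only one side is uncertain, the constant $2$ becomes $1$. We also give markets with the same complete graph of islands whose costs at high confidence differ by a factor of order $m/\log m$. Finally, approximating the least number of islands is NP-hard, even within a factor exponential in the number of agents.

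## 1 Introduction

If a market has been narrowed down to $m$ candidate matchings, how many more comparisons does it take to find one that is stable? Guarantees in the competing-bandits literature [2] depend on the number of agents and on preference gaps. Basu [4] improved the relevant gap by using super-stability [3], which can certify a matching before the rankings are fully known. Athanasopoulos, George and Dimitrakakis [5] did the same for the proposer-optimal matching. Liu, Wang, Etesami and Li [1] then proposed a finer description of the remaining uncertainty. Their algorithm $\mathsf{PrefLID}$ groups the possible profiles into islands, each with a common stable matching, and samples until one island is left.

The regret guarantee stated in [1] does not involve the islands. It says that $\mathsf{PrefLID}$ is of no worse order than a baseline that resolves every ranking. The authors suggest that graph properties of the islands, such as diameter and connectivity, might give better bounds. It is not evident that having few islands helps at all, since two candidate matchings can differ at every agent and leave arbitrarily many comparisons unresolved.

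We show that few islands do help, and we find exactly how much in the worst case at high confidence. Each island after the first costs two resolved comparisons, or one if a side of the market is fully known.

**Literature Comparison:** Table 1 lists the closest guarantees for a market with sides of sizes $N$ and $K$. The rows use different gaps and units of time, so the table compares what the bounds depend on. Our bounds start from a given partial ordering and are most useful when it has few islands. With no prior information $m$ is enormous, and bounds in $N$ and $K$ are better. Rastegari, Goldberg and Manlove [6] study the related offline problem of reaching super-stability with the fewest interviews. We know of no earlier learning bound, upper or lower, in terms of the number of islands.

| Work | Feedback | Target | Guarantee depends on |
|---|---|---|---|
| [4] | Rewards | Any stable matching | $N$, $K$, an admissible gap |
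| [5] | Rewards | Optimal stable matching | $N$, $K$, admissible gaps |
| [7] | Noiseless queries | Any or optimal stable matching | The offline optimum |
| [1] | Bradley–Terry | Any stable matching | $N$, $K$, the smallest gap resolved |
| This paper | Bradley–Terry | Any stable matching | $m$ and the gap; exact worst-case constant as $\eta\to0$ |

*Table 1: The closest guarantees for learning stable matchings.*

The combinatorial model for our results is Tarsi's lemma, which says that a minimally unsatisfiable formula with $m$ clauses has at most $m-1$ variables [8]. Our hard market imitates its standard extremal example. Blocking, however, needs the agreement of two agents, so clauses become disjunctions of conjunctions. For such systems, Nordström and Razborov [9] showed that no linear bound on the number of variables holds in general. We obtain a linear bound for *adaptive* examination from Haxell's matching theorem [10]. The statistical tools are standard: noisy binary search [11], search followed by verification [12], and change of measure [13].

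For rankings known up to ordered cells, with a known gap inside cells, our contributions are the following.

- **A Lower Bound and a Matching Learner:** The worst-case stopping time over markets with $m$ islands is linear in $m$ when $\eta\le1/m$, and we find its exact constant as $\eta\to0$. The same constant governs regret when every comparison is charged one unit. (Secs. 4.1 and 4.2.)
- **Limits of Graph Structure:** The islands can form a complete graph while the cost, as a function of $m$, has any order between $\log m$ and $m$. (Sec. 4.3.)
- **Limits of Tractability:** The least number of islands is NP-hard to approximate within $2^{(N+K)/7}$. (Sec. 3.3.)

Sec. 4.4 gives a weaker bound, still independent of market size, for arbitrary partial orders.

## 2 Preliminaries

**Markets & Refinements:** The two sides are $A$ and $B$, with $|A|=N$ and $|B|=K$. A *matching* is a set of disjoint pairs in $A\times B$. Each agent strictly ranks the other side, and hence the pairs containing it, and prefers any partner to being single. A pair outside a matching *blocks* it if both members prefer that pair to their present situation. A matching with no blocking pair is *stable*, and one always exists [14].

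As in [1], a *partial ordering* $P$ gives each agent an ordered partition of the other side into *cells*. Earlier cells are preferred, and the order inside a cell is unknown. A *refinement* of $P$ orders every cell. A side is *uncertain* if one of its agents has a cell of size at least two. Throughout, $s\in\{1,2\}$ is an upper bound on the number of uncertain sides.

**Definition 1 (Islands & Covers).** An *island* is a set of refinements with a common stable matching, its *centroid*. A *cover* of $P$ is a set $S$ of matchings that contains a stable matching of every refinement. It is *irredundant* if no proper subset is a cover. The *island number* $m(P)$ is the least size of a cover.

The centroids of any division of the refinements into islands form a cover. Also, $m(P)=1$ exactly when $P$ has a super-stable matching. Islands are sometimes described in [1] as connected components of intersecting lattices of stable matchings. We use the version with a common matching, which is the one the stopping rule of $\mathsf{PrefLID}$ needs. The two versions agree on the markets of Sec. 3.1.

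**Definition 2 (Threats & Guards).** Write $\rho[v]$ for the pair of the matching $\rho$ that contains $v$. A pair $e\notin\rho$ is a *threat* to $\rho$ if each member $v$ of $e$ is single or places $e$ in a cell no later than that of $\rho[v]$. If $v$ places $e$ and $\rho[v]$ in the same cell, then $\rho[v]$ is a *guard* of this threat.

Threats are the super-blocking pairs of [3]. A threat has at most $s$ guards. A threat and its guard share exactly one agent, and we say that one *beats* the other if that agent prefers it. In any refinement, a pair blocks $\rho$ if and only if it is a threat that beats all its guards.

**Short Lists:** In constructions we specify only the beginning of each list, with $a$ listing $b$ exactly when $b$ lists $a$. Unlisted partners follow in a fixed strict order. Each $a\in A$ will list some $b$ whose first cell is $\{a\}$. A stable matching gives $a$ this partner or a better one. It therefore matches all of $A$ and uses only listed pairs.

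## 3 Structural Limits & Algorithms

### 3.1 Markets Built from Trees

Let $\mathcal T$ be a rooted tree with $m\ge2$ leaves, in which each internal node $v$ has two children $v0$ and $v1$. The market $P_s(\mathcal T)$ has an agent $b_v\in B$ for every node and an agent $a_v\in A$ for every node except the root. The lists are
$$
b_v:\ a_v\succ\{a_{v0},a_{v1}\},\qquad
a_{v0}:\ b_v\succ b_{v0},\qquad
a_{v1}:\ \begin{cases}\{b_v,b_{v1}\}&\text{if }s=2,\\ b_v\succ b_{v1}&\text{if }s=1.\end{cases}
$$
Braces denote cells, and agents that do not exist are omitted. Thus $N=2m-2$, $K=2m-1$, and each agent has at most one unresolved cell, of size two.

In a refinement, say that an internal node $v$ *points to* $v1$ if $b_v$ prefers $a_{v1}$ to $a_{v0}$ and $a_{v1}$ prefers $b_v$ to $b_{v1}$. Otherwise $v$ points to $v0$.

For a leaf $\ell$, define a matching $\rho_\ell$ as follows. If $u$ is on the path from the root to $\ell$ and has parent $v$, match $a_u$ with $b_v$. Match every other $a_u$ with $b_u$.

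**Lemma 1 (Tree Markets).** *Each refinement of $P_s(\mathcal T)$ has exactly one stable matching, namely $\rho_\ell$ for the leaf $\ell$ reached by following pointers from the root. Hence $m(P_s(\mathcal T))=m$.*

*Proof.* In a stable matching, each $a_u$ is matched with $b_u$ or with $b_v$, where $v$ is the parent of $u$. In the second case call $u$ *moved*. Two siblings cannot both be moved, and the parent of a moved node is either moved or the root. So the root and the moved nodes form a path. If this path ends at $w$, then $b_w$ is single. The node $w$ is a leaf, since otherwise $(a_{w0},b_w)$ blocks.

Let $v$ be an internal node of the path. If the path continues to $v0$ while $v$ points to $v1$, then $(a_{v1},b_v)$ blocks. Suppose it continues to $v1$ while $v$ points to $v0$. Then either $b_v$ prefers $a_{v0}$, and $(a_{v0},b_v)$ blocks, or $a_{v1}$ prefers $b_{v1}$, and $(a_{v1},b_{v1})$ blocks. The path therefore follows the pointers.

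A stable matching exists, so it is $\rho_\ell$. Every leaf is reached in some refinement. ∎

### 3.2 Searching a Cover

We first show that each member of an irredundant cover is cheap to check.

**Lemma 2 (Few Threats).** *In an irredundant cover $S$, each matching has at most $s(|S|-1)$ threats, and each threat belongs to another matching of $S$.*

*Proof.* Fix $\rho\in S$ and a refinement in which $\rho$ is the only stable member of $S$. For each other $\sigma\in S$, choose a pair $e_\sigma$ that blocks $\sigma$. Let $G$ be the set of guards of these chosen threats. Then $|G|\le s(|S|-1)$, and each pair in $G$ belongs to a matching of $S\setminus\{\rho\}$.

Suppose a threat $e$ to $\rho$ lies outside $G$. Move $e$ to the front of its cell for both of its members. Now $e$ blocks $\rho$. Each $e_\sigma$ still beats its guards, because only $e$ has overtaken anything and $e\notin G$. No member of $S$ is stable in the new refinement, a contradiction. ∎

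Checking the centroids one by one could still take order $m^2$ comparisons. To do better we use the following result.

**Theorem 3 (Haxell [10]).** *Let $\mathcal H_i$, $i\in I$, be finitely many finite families of nonempty sets of size at most $r$. Suppose one cannot choose a set from each family so that the chosen sets are pairwise disjoint. Then there are a nonempty $F\subseteq I$ and a set $Z$ with $|Z|\le(2r-1)(|F|-1)$ that meets every set in $\bigcup_{i\in F}\mathcal H_i$.*

**Examined Pairs:** Our procedure keeps a set $W$ of *examined* pairs. For each cell of each agent, it records a linear order of the examined pairs in that cell. To examine a pair is to insert it into the recorded orders of its two members, without reordering earlier entries.

A threat $e$ to $\rho$ is *closed* if $e$ and one of its guards both lie in $W$ and the guard is recorded ahead of $e$. Otherwise it is *open*. The *support* of an open threat consists of the unexamined pairs among $e$ and its guards, so it has at most three elements. A matching in $S$ is *live* if none of its open threats has empty support.

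> **Algorithm 1: $\mathsf{Search}(S)$**
>
> 1. Set $W=\emptyset$.
> 2. If some $\rho\in S$ has no open threat, return $\rho$. For each threat $e$ to $\rho$, also return one *claim* "$g$ beats $e$", where $g$ is a guard that closes $e$.
> 3. Find a nonempty set $F$ of live matchings and a set $Z$ of at most $5|F|$ pairs that meets the support of every open threat to every member of $F$. Take $Z$ inside the union of these supports.
> 4. Examine the pairs of $Z$, add them to $W$, and go to step 2.

**Lemma 4 (Linear Search).** *Let $S$ be a cover of size $m$. Whatever positions the insertions choose, step 3 is always possible, and $\mathsf{Search}(S)$ returns after examining at most $15m$ pairs. If the returned claims are true, the returned matching is stable.*

*Proof.* Suppose that at step 3 we could choose an open threat $e_\rho$ for every live $\rho$, with pairwise disjoint supports. Call a pair *high* if it is unexamined and is one of the chosen threats. Build a refinement by ordering each cell in three blocks:

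1. the high pairs, in any order;
2. the examined pairs, in their recorded order;
3. all remaining pairs, in any order.

Let $g$ be a guard of $e_\rho$. We check that $e_\rho$ beats $g$.

If $g\notin W$, then $g$ is in the support chosen for $\rho$. By disjointness it is not the chosen threat of another matching, so it is not high. Thus $g$ lies in the third block, and $e_\rho$ lies in an earlier one.

If $g\in W$, then $e_\rho$ is either high or examined. In the first case it lies in an earlier block. In the second it is recorded ahead of $g$, because the threat is open.

So every live matching is blocked. Any other member of $S$ has an open threat with empty support, which is recorded ahead of all its guards and therefore also blocks. This contradicts the assumption that $S$ is a cover. Hence no such choice exists, and in particular some matching is live. Theorem 3 with $r=3$ supplies $F$ and $Z$.

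Closed threats stay closed. Each time $\rho$ belongs to $F$, every threat to $\rho$ that remains open loses an element of its support. After three such rounds, $\rho$ either has no open threat or is no longer live. The sizes $|F|$ therefore sum to at most $3m$, and $|W|\le15m$.

Finally, if the claims are true, then every threat to the returned matching loses to a guard. ∎

### 3.3 Tractability of the Search and of the Island Number

**Running Time Given the Cover:** Step 3 can be done in polynomial time if $5$ is replaced by $15$. Use nonnegative variables $y_\rho$ for the live matchings and $x_e$ for the pairs. Minimise $\sum_e x_e$ subject to $\sum_\rho y_\rho=1$ and to $\sum_{e\in H}x_e\ge y_\rho$ for every support $H$ of an open threat to $\rho$.

The indicators of $Z$ and $F$, divided by $|F|$, show that the optimum is below $5$. For an optimal solution and $t>0$, put $F_t=\{\rho:y_\rho>t\}$ and $Z_t=\{e:3x_e>t\}$. Then $Z_t$ meets all supports belonging to $F_t$, and
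$$\int_0^\infty|Z_t|\,dt<15=15\int_0^\infty|F_t|\,dt .$$
So some $t$ has $|Z_t|<15|F_t|$, and only polynomially many thresholds need checking. This version examines at most $45m$ pairs.

**Counting the Islands:** The construction in [1] enumerates refinements, and is polynomial once the cells have been cut finely enough. In general, even estimating the island number is hard.

**Theorem 5 (Inapproximability).** *Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm returns, for every partial ordering $P$, a number between $m(P)$ and $2^{(N+K)/7}\,m(P)$.* (Proof in §A.)

*Sketch of Proof:* We attach a chain of $k$ binary choices to an instance of stable marriage with ties and incomplete lists. The choices affect the outcome only when that instance is perfectly matched, and then they create $2^k$ islands.

## 4 Online Learning

**Interaction Protocol:** The learner knows $P$ and a number $\Delta\in(0,1]$. Each agent $v$ has unknown strengths $\theta_{v,u}>0$ and ranks its partners $u$ by strength. Let $\Theta(P,\Delta)$ be the set of parameters that induce a refinement of $P$ and satisfy
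$$|\ln\theta_{v,u}-\ln\theta_{v,u'}|\ge\Delta\qquad\text{whenever }u\ne u'\text{ lie in one cell of }v.$$
To draw one comparison, the learner chooses any agent $v$ and any two partners $u,u'$. Independently of the past, it sees $u$ win with probability $\theta_{v,u}/(\theta_{v,u}+\theta_{v,u'})$.

**Stopping Time:** Fix $\eta\in(0,1/4]$. A learner is *$\eta$-correct* if, for every $\theta\in\Theta(P,\Delta)$, it stops almost surely and outputs a stable matching with probability at least $1-\eta$. Any stable matching is acceptable. Let $T_{\rm stop}$ be the number of comparisons drawn, and put
$$T^*(P,\Delta,\eta)=\inf_{\eta\text{-correct learners}}\ \sup_{\theta\in\Theta(P,\Delta)}\mathbb E_\theta[T_{\rm stop}],\qquad \kappa=\Delta\tanh(\Delta/2).$$
Note that $0.46\,\Delta^2\le\kappa\le\Delta^2/2$.

**Regret:** In each of $T$ rounds the learner either draws a comparison or plays a matching without feedback. A comparison costs one unit, as does an unstable matching. This follows the explore-then-commit analysis of [1], which charges every exploration round. Let $R^*(P,\Delta,T)$ be the minimax expected cost over $\Theta(P,\Delta)$.

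### 4.1 The Lower Bound

**Theorem 6 (Cost of $m$ Islands).** *For every $m\ge2$ and $s\in\{1,2\}$, there is a partial ordering $P$ with $s$ uncertain sides and $m(P)=m$ such that, for all $\Delta\in(0,1]$ and $\eta\in(0,1/4]$,*
$$T^*(P,\Delta,\eta)\ \ge\ \frac{s(m-1)}{\kappa}\,\ln\frac1{2.4\,\eta}.$$
*Its cells have size at most two, and each refinement has a unique stable matching.*

*Proof.* Take any tree $\mathcal T$ and a leaf $\ell$ at depth $d$. Suppose $d_1$ steps of the path to $\ell$ have the form $v\to v1$. Choose a refinement of $P_s(\mathcal T)$ in which every $a_{v1}$ prefers $b_v$ and the pointers lead to $\ell$. Realise it by parameters $\theta$ whose log-strengths differ by exactly $\Delta$ in each cell of size two.

Call $b_v$ *critical* if $v$ is an internal node of the path. When $s=2$, also call $a_{v1}$ critical if $v1$ is on the path. There are $d+(s-1)d_1$ critical agents. For a critical agent $c$, obtain $\theta^c\in\Theta(P_s(\mathcal T),\Delta)$ by exchanging the two strengths in its unresolved cell. This changes a pointer on the path. By Lemma 1, $\rho_\ell$ is the only stable matching under $\theta$ and is unstable under $\theta^c$.

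Only comparisons of agent $c$ distinguish $\theta$ from $\theta^c$. Comparing the two exchanged partners changes the log-odds from $\Delta$ to $-\Delta$, which has Kullback–Leibler divergence exactly $\kappa$. Any other comparison changes the log-odds by at most $\Delta$. Its divergence is at most $\Delta^2/8\le\kappa$, since $\ln(1+e^x)$ has second derivative at most $1/4$.

Consider an $\eta$-correct learner with finite expected stopping time, and let $n_c$ count its comparisons of agent $c$. The change-of-measure inequality [13, Lemma 1] says that the expected sum of the divergences of all samples is at least the binary relative entropy $\mathrm{kl}$ between the two probabilities of any event determined at stopping. Apply it to the event that the output is $\rho_\ell$:
$$\kappa\,\mathbb E_\theta[n_c]\ \ge\ \mathrm{kl}(1-\eta,\eta)\ \ge\ \ln\frac1{2.4\,\eta}.$$
The last inequality is also in [13]. Summing over the critical agents gives
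$$T^*(P_s(\mathcal T),\Delta,\eta)\ \ge\ \frac{d+(s-1)d_1}{\kappa}\,\ln\frac1{2.4\,\eta}.\tag{1}$$
Now take the tree with $m$ leaves in which every node $v0$ is a leaf. It has a leaf with $d=d_1=m-1$. ∎

### 4.2 A Learner That Meets the Bound

**Theorem 7 (Matching Upper Bound).** *There is an absolute constant $C$ with the following property. Let $P$ have at most $s$ uncertain sides, and let $S$ be a cover of size $m\ge2$. Given $P$, $S$ and $\Delta$, an $\eta$-correct learner achieves*
$$\mathbb E_\theta[T_{\rm stop}]\ \le\ \frac{s(m-1)}{\kappa}\,\ln\frac1\eta+\frac{C\,m\ln m}{\Delta^2}\qquad\text{for all }\theta\in\Theta(P,\Delta).$$
(Proof in §B.1.)

*Sketch of Proof:* We run $\mathsf{Search}$ with noisy insertions, at constant confidence. By Lemma 4 this costs $O(m\ln m/\Delta^2)$. By Lemma 2 it returns at most $s(m-1)$ claims. We test these claims together, raising the required evidence one step at a time, so that a wrong candidate is discarded early.

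A smallest cover is determined by $P$, so Theorem 7 bounds $T^*$ with $m=m(P)$, although finding that cover may be slow. It also applies to any cover that $\mathsf{PrefLID}$ constructs. The learner compares only partners that members of $S$ assign to an agent, so it needs the gap assumption only for those partners.

Theorems 6 and 7 agree up to an absolute constant factor whenever $\eta\le1/m$. Their ratio tends to one as $\eta\to0$ with $m$ fixed.

**Corollary 8 (Exact Worst-Case Regret).** *Fix $m\ge2$, $s$ and $\Delta$. Take the supremum over all markets, of any size, with at most $s$ uncertain sides and island number $m$. Then, as $T\to\infty$,*
$$\sup_P R^*(P,\Delta,T)=(1+o(1))\,\frac{s(m-1)}{\kappa}\,\ln T .$$

*Proof.* For the upper bound, run the learner of Theorem 7 with $\eta=1/T$ and then commit. Its regret is at most $\mathbb E[T_{\rm stop}]+1$.

For the lower bound, take the market of Theorem 6 and a learner with worst-case regret $R$. We may assume $R\le\ln^2T$. Run it for $T$ rounds and output the matching played in a uniformly random round, or any matching if that round was a comparison. This procedure draws at most $R$ comparisons in expectation and is $\eta$-correct for $\eta=\ln^2T/T$. Theorem 6 gives the result. ∎

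### 4.3 What the Graph of Islands Cannot Detect

Two graphs are natural here. Inside an island, one joins distinct lattices of stable matchings when they intersect, as in [1]. Between islands, call two of them *adjacent* if they contain refinements that differ by exchanging two consecutive partners in one ranking.

**Theorem 9 (Same Graphs, Different Costs).** *Let $m\ge2$ and $\lceil\log_2m\rceil\le d\le m-1$. There is a partial ordering $P$ with exactly $m$ maximal islands, each consisting of refinements with the same one-element lattice, such that any two of these islands are adjacent and*
$$\frac d\kappa\,\ln\frac1{2.4\,\eta}\ \le\ T^*(P,\Delta,\eta)\ \le\ O\!\left(\frac d{\Delta^2}\,\ln\frac d\eta\right).$$

*Proof.* Take $P=P_s(\mathcal T)$ for a tree with $m$ leaves and depth $d$. By Lemma 1, the maximal islands correspond to the leaves, with lattices $\{\rho_\ell\}$.

Given two leaves, let $w$ be the last node common to their paths. Let every $a_{v1}$ prefer $b_v$. Set the pointers above $w$ toward $w$, and those below $w$ along the two paths. Reversing the cell of $b_w$ switches between the two leaves, so their islands are adjacent.

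The lower bound follows from (1). For the upper bound, follow the pointers from the root. This needs at most $2d$ preferences. By Hoeffding's inequality, a majority of $O(\Delta^{-2}\ln(d/\eta))$ samples decides each with error probability at most $\eta/(2d)$. ∎

Both graphs are the same for every $d$, and the graph between islands has diameter one and the greatest possible connectivity. A guarantee that sees only these graphs, $\Delta$ and $\eta$ must therefore be at least linear in $m$ on all these markets. On the balanced tree it is then too large by a factor of order $m/\log m$ at high confidence. The number of refinements in each island does vary with the tree, and we do not rule out bounds that use it.

### 4.4 Beyond Ordered Cells

The learners of [4, 5] keep partial orders that need not consist of ordered cells. Refinements, now linear extensions, and covers still make sense for them. Independence of market size survives, though our bound is weaker.

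**Proposition 10 (Arbitrary Partial Orders).** *Suppose each agent has a known arbitrary partial order, and the log-strengths of incomparable partners differ by at least a known $\Delta\le1$. Given a cover of size $m\ge2$, an $\eta$-correct learner needs only $O(m^2\Delta^{-2}\ln(m/\eta))$ comparisons.* (Proof in §B.2.)

## 5 Conclusion

For rankings known up to ordered cells, the island number controls the worst-case cost of learning a stable matching. At high confidence that cost is $s(m-1)$ resolved comparisons, whatever the size of the market, and no learner can improve the constant. Diameter and connectivity cannot lower it, since the hardest markets already have a complete graph of islands.

Three questions remain open. At constant confidence, our bounds leave a gap between $m/\Delta^2$ and $m\log m/\Delta^2$. For arbitrary partial orders, they leave a gap between linear and quadratic dependence on $m$. Finally, Theorem 5 does not exclude a polynomial-time learner that achieves Theorem 7 without constructing a cover.

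## A Complexity Theory: Proof of Theorem 5

Consider an instance $I$ with $n$ agents on each side, whose lists may contain ties and omit unacceptable partners. It is NP-complete to decide whether $I$ has a perfect weakly stable matching [15]. Equivalently, it is NP-complete to decide whether some tie-breaking has a perfect stable matching. For a fixed tie-breaking, all stable matchings match the same agents [16].

**Construction:** Let $k=n^2$. Add agents $p_i,z_i\in A$ and $q_i\in B$ for $1\le i\le k$, and agents $b_0,\dots,b_k\in B$. Append $b_0$ strictly last to the list of every original agent of $A$. The new lists are
$$
\begin{aligned}
b_0&:\ (\text{the original agents of }A\text{ in a fixed order})\succ\{p_1,z_1\},\\
b_i&:\ z_i\succ\{p_{i+1},z_{i+1}\},&q_i&:\ p_i\succ z_i,\\
p_i&:\ b_{i-1}\succ q_i,&z_i&:\ b_{i-1}\succ q_i\succ b_i,
\end{aligned}
$$
where $b_k$ lists only $z_k$. Ties are read as cells.

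To obtain complete lists, append to each list of $A$ a new private partner that lists only its owner, and apply the convention of Sec. 2. Being matched to the private partner corresponds to being single. This gives a bijection between the stable matchings of the two versions, so we argue with the incomplete lists. In total, $N+K=3n+6k+1$.

Any stable matching restricts to a stable matching of the corresponding tie-breaking of $I$, because the original agents rank $b_0$ last.

**No-Instances:** Some original agent of $A$ is unmatched within $I$, so stability forces $b_0$ to be matched to an original agent. Whenever $b_{i-1}$ is matched above the cell $\{p_i,z_i\}$, stability forces the pair $(p_i,q_i)$ and then the pair $(z_i,b_i)$. By induction the whole chain is fixed. Only the partners of the $n$ original agents of $A$ can vary, so $m(P)\le(n+2)^n$.

**Yes-Instances:** Fix a tie-breaking of $I$ whose stable matchings are perfect. Then $b_0$ is not matched to an original agent. Suppose $b_{i-1}$ is not matched above $\{p_i,z_i\}$. Both members of that cell rank $b_{i-1}$ first, so $b_{i-1}$ receives the one it prefers. If that is $p_i$, stability forces the pair $(z_i,q_i)$. In either case $b_i$ is not matched to $z_i$, and the induction continues.

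Every stable matching therefore reveals the order of all $k$ new cells. So $m(P)\ge2^k$.

For large $n$ we have $2^{(3n+6k+1)/7}(n+2)^n<2^k$. An approximation within the stated factor would distinguish the two cases. ∎

## B Learning Theory

### B.1 Proof of Theorem 7

Replace $S$ by an irredundant subcover. By Lemma 2, $\mathsf{Search}$ then returns at most $k=s(m-1)$ claims.

**Noisy Insertion:** An item can be inserted into a correctly sorted list of length $\ell$ from the same cell, with error probability at most $\varepsilon$, using $O(\Delta^{-2}\ln((\ell+2)/\varepsilon))$ samples. This is the method of [11], which we recall.

Take a balanced search tree on the $\ell+1$ positions and hang an infinite path below each leaf. Start at the root. In each step, test the item against the at most two entries that bound the current node's interval. If the test fails, move up. Otherwise move down, using a third comparison at a branching node.

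Decide each comparison by a majority of $O(\Delta^{-2})$ samples, so that a step is error-free with conditional probability at least $0.9$. An error-free step moves one edge toward the far end of the correct path. Any other step moves at most one edge away. For a suitable $t=O(\ln((\ell+2)/\varepsilon))$, the Azuma–Hoeffding inequality gives at least $0.7t$ error-free steps with probability at least $1-\varepsilon$, and $0.4t$ exceeds the depth of the search tree. The walk then ends on the correct path. If it ends at a branching node, choose any position.

$\mathsf{Search}$ makes at most $30m$ insertions, into lists of length at most $15m$. Take $\varepsilon=1/(120m)$. By a union bound on the first error, all claims are true with probability at least $3/4$. Lemma 4 holds even when insertions err, so the search always uses $O(m\Delta^{-2}\ln m)$ samples.

**The Learner:** The learner makes attempts $j=1,2,\dots$ with fresh samples. Put
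$$U_j=\left\lceil\frac{\ln(2^j/\eta)}{\Delta}\right\rceil,\qquad L=\left\lceil\frac{\ln(8m)}{\Delta}\right\rceil,\qquad\tau=\tanh(\Delta/2).$$
Attempt $j$ runs $\mathsf{Search}$ and gives each claim a score of zero. A sample of the claimed comparison adds one to the score if it agrees with the claim, and subtracts one otherwise.

For each *level* $u=1,\dots,U_j$, take the claims in turn and sample each until its score is $u$ or $-L$. If a score reaches $-L$, *reject* and begin the next attempt. If level $U_j$ is completed, *accept* and output the matching.

The score of a true claim is a $\pm1$ random walk with upward probability at least $e^\Delta/(1+e^\Delta)$, and hence drift at least $\tau$. By the gambler's ruin formulas, it rises by one in expected time at most $1/\tau$, and it ever falls by $h$ with probability at most $e^{-\Delta h}$. For a false claim the same holds with the directions exchanged.

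**Correctness:** Accepting an unstable matching in attempt $j$ requires a false claim, and every false claim must then reach $U_j$. Fixing one such claim bounds the probability by $e^{-\Delta U_j}\le\eta2^{-j}$. The total error probability is at most $\eta$.

**Number of Attempts:** If all claims are true, rejection has probability at most $ke^{-\Delta L}\le1/4$. Each attempt thus accepts with conditional probability at least $1/2$. The number $J$ of attempts satisfies $\mathbb E[J]\le2$.

**Cost of One Attempt:** Condition on the history up to the end of the search in attempt $j$. Let $D$ be the number of levels begun. For every $u\ge1$,
$$\Pr[D\ge u\text{ and the attempt rejects}]\le e^{-\Delta(u-1)}.$$
Indeed, if some claim is false, its score must reach $u-1$ before level $u$ begins. If all claims are true, one of at most $k$ scores must fall from $u-1$ to $-L$, which has probability at most $ke^{-\Delta(u-1+L)}$. Summing over $u$ gives
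$$\mathbb E[D]\le U_j\Pr[\text{accept}]+2/\Delta .$$
Each level that is begun spends at most $k/\tau$ expected samples on true claims. Each false claim uses at most $L/\tau$ expected samples over the whole attempt. Including the search, the attempt's expected cost is at most
$$\frac{kU_j}{\tau}\Pr[\text{accept}]+O(m\Delta^{-2}\ln m).$$

**Total Cost:** Sum over attempts, and use $\Delta\tau=\kappa$ and $U_J\le(\ln(1/\eta)+J\ln2)/\Delta+1$. This gives
$$\mathbb E[T_{\rm stop}]\le\frac k\tau\,\mathbb E[U_J]+\mathbb E[J]\cdot O\!\left(\frac{m\ln m}{\Delta^2}\right)\le\frac k\kappa\ln\frac1\eta+O\!\left(\frac{m\ln m}{\Delta^2}\right).\qquad∎$$

### B.2 Proof of Proposition 10

We now examine agents instead of pairs. First suppose that all comparisons are decided correctly.

**Examining an Agent:** To examine $v$, sort its at most $m$ partners in the cover, obtaining $x_1\succ\dots\succ x_t$. Let $Q$ be the partial order generated by this chain and the known order of $v$. Let $D_i$ consist of $x_i$ and everything below it in $Q$.

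Assign to $v$ a ranking with the following successive blocks: the complement of $D_1$, then $D_1\setminus D_2$, and so on up to $D_t$. Order each block consistently with $Q$. This ranking extends $Q$, and the partners after $x_i$ are exactly those below $x_i$ in $Q$. So whenever $v$ truly prefers a partner to $x_i$, it also does so in the assigned ranking.

**The Search:** Call a pair $e\notin\rho$ *open* for $\rho$ if two conditions hold:

- each examined member of $e$ prefers $e$ to its situation in $\rho$ under its assigned ranking;
- each unexamined member does so under some linear extension.

The support of $e$ is its set of unexamined members. A matching with no open pair is truly stable, and we return it. Call $\rho$ live if no open pair has empty support.

If the live matchings had open pairs with pairwise disjoint supports, we could choose the unexamined agents' rankings to make all these pairs block. Together with the assigned rankings, this would be a refinement in which no member of the cover is stable. So Theorem 3 with $r=2$ gives a nonempty set $F$ of live matchings and at most $3|F|$ agents that meet all their supports. Examine these agents and repeat.

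A pair that is not open never becomes open. As in Lemma 4, each matching belongs to $F$ at most twice. Hence at most $6m$ agents are examined, with at most $6m^2$ insertions.

**Noise:** Perform each insertion as in §B.1 with $\varepsilon=\eta/(6m^2)$, answering comparisons between comparable partners from the known order. If a sorted list contradicts the known order, stop with any matching. With probability at least $1-\eta$ every insertion is correct. In every case, $O(m^2\Delta^{-2}\ln(m/\eta))$ samples are drawn. ∎
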